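\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Consensus rates under the best placement of workers with non-identical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decentralized optimization when workers sample from different distributions and we may choose which worker occupies which vertex of a given graph. Standard analyses cover the worst placement and depend on the spectral gap. We study the best placement. We assume a symmetric lazy consensus matrix whose edge weights are bounded below, so that degrees are bounded, and we assume that each distribution is held by a constant fraction of the workers. We prove that every connected network has a placement whose root mean square consensus error after $m$ rounds is $O(\sqrt{\log m}/m)$, whatever the size or spectral gap of the network. Trees show that the exponent $1$ cannot be replaced by any larger number that is independent of the degree. For $s$-dimensional grids, and for all networks of dimension $s$ that satisfy a Harnack inequality, we prove the rate $m^{-1-s/2}$ up to a factor polylogarithmic in the number of workers. This exponent is optimal for grids with worst-case weights, while a random placement gives only $m^{-s/4}$. For smooth strongly convex costs, our bounds replace the inverse spectral gap in the heterogeneity term of decentralized SGD with stragglers. The proofs establish that the placements exist and do not give efficient algorithms.
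\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ workers sit on the vertices of a graph and minimize the average of their cost functions. Each iteration has a compute phase, in which workers estimate gradients from local data, and a consensus phase, in which they average with their neighbours for $m$ rounds. When the local distributions differ, a short consensus phase leaves each worker with the wrong mixture of gradients. The usual bound on this error decays at a rate set by the spectral gap. On a ring it gives almost nothing until $m$ is of order $n^2$.

That bound is accurate when workers with similar data sit together. Adikari and Draper \cite{AD} close their study of non-identical sampling and stragglers by asking how convergence depends on the positions of the workers whose data differ. Their example is a chain of three workers, one of them atypical. We study the general form of the question: on a given network, how fast can the best placement make consensus? We work with bounded-degree networks, and with distributions that are each held by a constant fraction of the workers. In this setting the answer is a power of $m$, and what limits the exponent is that workers are indivisible.

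Our contributions and the plan of the paper are as follows. Sec.~\ref{sec:related} reviews related work and Sec.~\ref{sec:model} gives the system model. In Sec.~\ref{sec:upper} we prove that every connected network has a placement with error $O(\sqrt{\log m}/m)$. We also prove that $s$-dimensional grids, with arbitrary edge weights bounded below, have a placement with error $m^{-1-s/2}$ times a power of $\log n$. On a ring this is $m^{-3/2}$, against $m^{-1/4}$ for a random placement. In both results a single placement serves all $m$ and all cost functions. We then apply the results to stochastic gradient descent (SGD) with smooth strongly convex costs. In Sec.~\ref{sec:lower} we show that the first exponent cannot be improved uniformly in the degree, and that the second cannot be improved uniformly in the weights.

\section{Related work}\label{sec:related}
The standard analyses of decentralized optimization measure the network by its spectral gap \cite{Duchi,Kol}. Finer spectral information is used in \cite{Vogels,Takezawa}, and the stationary bias of decentralized SGD is studied in \cite{Versini}. For independent initial values, the decay of the consensus error is governed by the dimension of the graph \cite{Berthier}. This corresponds to a random placement.

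The works closest to ours adapt the network to the data. The authors of \cite{Bellet,LeBars} design the topology. The authors of \cite{Dandi} design the mixing weights, and also show by experiment that permuting the workers changes convergence. Client placement is examined from a feature learning viewpoint in \cite{Feature}. We keep both the graph and the weights fixed, and we bound the error of the best placement from above and below.

A placement can also be viewed as a one-bit quantization of a constant signal. On the integers with translation-invariant filters, sigma-delta modulation achieves errors smaller than any power of the oversampling rate \cite{DD,Gunturk}. Our lower bounds show that this fails on trees, and fails on paths whose weights vary by a factor of $3/2$. One-bit quantization of bandlimited graph signals is treated in \cite{MV}, and binary graph signals with little low-frequency content are studied numerically in \cite{Hyper}. The graphical designs of \cite{ST} also mix faster than the spectral gap predicts, but they use real weights on the vertices.

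Our proofs borrow several ideas from discrepancy theory. These are partial colouring \cite{Spencer,Gluskin}, rounding one binary digit at a time \cite{LSV}, and bounding discrepancy through minors \cite{Matousek,JR}. The proof for grids uses the Fourier method of \cite{KLP,HR}, together with a splitting into disjoint determining sets in the spirit of \cite{ALM}. What we add is the link between these tools and the potential theory of the network, and a way to compare Fourier contributions when the number of constraints is comparable to the number of variables.

\section{System model}\label{sec:model}
We follow the model of \cite{AD}. The network is a connected undirected graph on $[n]=\{1,\dots,n\}$, with graph distance $\dist$. We write $\delta_v$ for a coordinate vector, $\one_S$ for the indicator of a set $S$, and $\one$ for the all-ones vector. The Euclidean norm is $\nrm{\cdot}$. For a matrix $Y$ with $n$ rows, $\nrm{Y}_\infty$ is the largest absolute entry and $\rms{Y}=\nrm{Y}_F/\sqrt n$. Logarithms are natural.

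\subsection{Worker data distributions}
There are $K\ge2$ distributions $Q_1,\dots,Q_K$. Exactly $\gamma_cn$ workers sample from $Q_c$, and we say that they have \emph{type} $c$. We assume that $\gamma_c\ge\alpha>0$ for every $c$. The expected cost under $Q_c$ is $F_c(w)$, and the workers seek the minimizer $w^*$ of $F=\sum_c\gamma_cF_c$.

A \emph{placement} is a map $\tau:[n]\to[K]$ that takes each value $c$ exactly $\gamma_cn$ times. Its \emph{imbalance} is the $n\times K$ matrix
\[X_{vc}=\one\{\tau(v)=c\}-\gamma_c .\]
Each column of $X$ sums to zero.

\subsection{Variable computations}
Because of straggling, the worker at $v$ averages a random number $b_v\ge1$ of sample gradients in each iteration. The $b_v$ are i.i.d.\ over workers and iterations and are independent of the samples. The sample gradients are independent and unbiased, with variance at most $\sigma^2$. The average at each worker is then unbiased, with variance at most $\bar\sigma^2=\sigma^2\EV[1/b_v]$.

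\subsection{Consensus phase}
The consensus matrix $P$ is symmetric and doubly stochastic. We assume that $P_{vv}\ge1/2$, that $P_{uv}\ge\beta>0$ on every edge, and that all other entries vanish. Lazy Metropolis weights on a graph of bounded degree have these properties. We put $\Lambda=I-P$ and denote its pseudoinverse by $\Lambda^+$.

Let the rows of $W^k$ and $G^k$ be the parameter vectors and the averaged gradients in iteration $k$. All workers start from $w^0$. With step size $t$, the equal weighting scheme of \cite{AD} is
\begin{equation}\label{eq:sgd}
W^{k+1}=P^m(W^k-tG^k).
\end{equation}
Row $v$ of $P^mX$ is the difference between the mixture of types that reaches $v$ in $m$ rounds and the global mixture. We therefore define the \emph{consensus error} of a placement as
\[\varepsilon_m=\rms{P^mX}.\]
We also consider the \emph{potential} $\Lambda^+X=\sum_{j\ge0}P^jX$, which is the error accumulated over all rounds. Neither quantity depends on the cost functions. Table~\ref{tab:notation} collects the notation.

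\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Notation.}\label{tab:notation}
\centering
\begin{tabular}{|c|c||c|c|}\hline
\textbf{Symbol}&\textbf{Meaning}&\textbf{Symbol}&\textbf{Meaning}\\\hline\hline
$\gamma_c$&fraction of workers of type $c$&$\alpha$&lower bound on the $\gamma_c$\\\hline
$P$&consensus matrix&$\beta$&lower bound on edge weights\\\hline
$\Lambda$&$I-P$&$X$&imbalance of the placement\\\hline
$m$&number of consensus rounds&$\varepsilon_m$&$\rms{P^mX}$\\\hline
\end{tabular}
\end{table}

\section{Placements with fast consensus}\label{sec:upper}
We state the two placement results in Sec.~\ref{sec:two} and prove them in Sec.~\ref{sec:analysis}, where we also derive their consequence for SGD.

\subsection{Two placement results}\label{sec:two}
\subsubsection{Arbitrary networks}
The first result needs only the assumptions of Sec.~\ref{sec:model}.

\begin{theorem}\label{thm:all}
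There is a constant $C=C(\alpha,\beta)$ and a placement such that
\[\varepsilon_m\le C\,\frac{\sqrt{\log(2m)}}{m}\quad\text{for all }m\ge1,
\qquad\text{and}\qquad\nrm{\Lambda^+X}_\infty\le C\log n.\]
\end{theorem}

\subsubsection{Harnack networks}
Let $s>0$ and $A\ge1$. We call a network a \emph{Harnack network of dimension $s$} with constant $A$ if
\begin{align}
(P^m)_{vv}-1/n&\le Am^{-s/2}&&\text{for all $v$ and all $m\ge1$,}\label{eq:dim}\\
h_u&\le Ah_v+A\dist(u,v)^A\nrm{\Lambda h}_\infty&&\text{for all $u,v$ and all $h\in[0,\infty)^n$.}\label{eq:harnack}
\end{align}
Condition \eqref{eq:harnack} says that a non-negative, nearly harmonic function cannot grow abruptly.

\begin{theorem}\label{thm:harnack}
On a Harnack network of dimension $s$ there is a placement such that
\[\nrm{P^mX}_\infty\le(C\log n)^C\,m^{-1-s/2}\quad\text{for all }m\ge1,\]
where $C=C(\alpha,\beta,A,s)$. For integers $s\ge1$ and $\ell\ge3$, the grid and the torus on $[\ell]^s$, with any consensus matrix allowed in Sec.~\ref{sec:model}, are such networks with $A=A(\beta,s)$.
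\end{theorem}

This bound holds at every worker, and it controls the consensus error because $\varepsilon_m\le\sqrt K\nrm{P^mX}_\infty$.

\subsection{Convergence analysis}\label{sec:analysis}
Throughout, $C$ denotes a constant that may change from line to line and depends only on the parameters named in the theorem being proved. We begin with four elementary properties.

\begin{enumerate}
\item The vertices of a connected graph can be ordered so that consecutive vertices are at distance at most $3$ \cite{Sekanina}. We number them in this way. We call a set \emph{$r$-dense} if it meets every run of at least $r$ consecutive vertices.
\item The eigenvalues of $\Lambda$ lie in $[0,1]$. For $0<\lambda\le1$,
\begin{equation}\label{eq:scalar}
\lambda(1-\lambda)^m\le\lambda\sum_{j\ge1}(1-\lambda)^{jm}\le\frac1m,\qquad
\lambda^2(1-\lambda)^m\le\frac1{m^2}.
\end{equation}
\item The smallest non-zero eigenvalue of $\Lambda$ is at least $\beta/(n\cdot\mathrm{diam})\ge\beta/n^2$. Indeed, a unit vector with zero sum has two entries that differ by at least $n^{-1/2}$, and we apply the Cauchy-Schwarz inequality along a shortest path between them.
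\item If $\Gamma\succ0$ and $\Gamma\succeq BB^T$, then $(By)^T\Gamma^{-1}(By)\le\nrm{y}^2$ for all $y$.
\end{enumerate}

We also use the following published results.

\begin{theorem}[Known results]\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] (Vaaler \cite{Vaaler}, Blichfeldt \cite{Blichfeldt}.) Let $B$ be a real matrix with $q$ columns, which are linearly independent. The body $\{z:\nrm{Bz}_\infty\le1\}$ has volume at least $2^q\det(B^TB)^{-1/2}$, and hence contains at least $\det(B^TB)^{-1/2}$ points of $\Z^q$.
\item[(b)] (Anderson \cite{Anderson}.) The convolution of a centred Gaussian density with a bounded, even, log-concave function is largest at the origin.
\item[(c)] (Delmotte \cite{Delmotte}.) Let $\tilde P$ be a symmetric nearest-neighbour transition matrix on $\Z^s$ whose edge weights and diagonal entries are at least $\beta'>0$. There is $C=C(\beta',s)$ such that $(\tilde P^m)_{uv}\le Cm^{-s/2}e^{-\dist(u,v)^2/(Cm)}$ for $m\ge1$. Moreover, if $h\ge0$ and $\tilde Ph=h$ on a ball of radius $2r$, then $\max h\le C\min h$ on the concentric ball of radius $r$.
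\end{enumerate}
\end{theorem}

\subsubsection{Proof for arbitrary networks}
Moving one worker across one edge can change the potential everywhere. The first lemma shows that these changes nevertheless span small volumes. For $x$ with zero sum, let $\mathcal Gx$ be the solution $\phi$ of $\Lambda\phi=x$ with $\phi_n=0$. For an oriented edge $e=(u,v)$, put $\partial e=\delta_u-\delta_v$.

\begin{lemma}\label{lem:minor}
For any vertices $v_1,\dots,v_j$ and edges $e_1,\dots,e_j$, the matrix with entries $(\mathcal G\partial e_{i'})_{v_i}$ has determinant at most $\beta^{-j}$ in absolute value.
\end{lemma}
\begin{proof}
The determinant vanishes unless the $v_i$ are distinct and different from $n$. Let $B$ be the edge-vertex incidence matrix with column $n$ deleted, and let $D$ be the diagonal matrix of edge weights $P_e$. On the first $n-1$ coordinates we have $P_e\,\mathcal G\partial e=(B^TDB)^{-1}B^TD\delta_e$.

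Form $\tilde B$ from $B$ by replacing column $v_i$ with $\delta_{e_i}$ for each $i$. Then $(B^TDB)^{-1}B^TD\tilde B$ is the identity matrix with column $v_i$ replaced by $P_{e_i}\mathcal G\partial e_i$. Its determinant is $\prod_iP_{e_i}$ times the one in the lemma. Both $B$ and $\tilde B$ take their columns from the totally unimodular matrix $[B\ I]$. As in the matrix-tree theorem, we apply the Cauchy-Binet formula, summing over sets $S$ of $n-1$ edges:
\[|\det(B^TD\tilde B)|\le\sum_S|\det B_S|\,|\det\tilde B_S|\prod_{e\in S}P_e
\le\sum_S(\det B_S)^2\prod_{e\in S}P_e=\det(B^TDB).\]
The lemma follows because $P_{e_i}\ge\beta$.
\end{proof}

Let $\kappa=\lceil2/\alpha\rceil$, so that $K\le\kappa$. We cut $[n]$ into consecutive blocks $I_1,\dots,I_J$ with lengths in $[\kappa,2\kappa)$, using a single block if $n<\kappa$. Put $I_{J+1}=\emptyset$. A \emph{move at location $j$} is an $n\times K$ matrix with zero column sums and entries in $[-2,2]$ whose non-zero rows lie in $I_j\cup I_{j+1}$.

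\begin{lemma}\label{lem:partial}
For any moves $X_1,\dots,X_q$ there is $z\in\{0,\pm1\}^q$ with more than $q/10$ non-zero entries such that $\nrm{\Lambda^+\sum_iz_iX_i}_\infty\le C$.
\end{lemma}
\begin{proof}
Let $S$ be the union of the blocks on which the moves are located, so that $|S|\le4\kappa q$. Let $M$ be the matrix with rows indexed by $(v,c)\in S\times[K]$, columns indexed by $i$, and entries $(\mathcal GX_i)_{vc}$. It has $R\le4\kappa Kq$ rows.

We route every entry of a move to one fixed vertex of its two blocks, along a path of length at most $12\kappa$. This writes the move as a combination of matrices $(\partial e)\delta_c^T$ with total absolute coefficient at most $96K\kappa^2$. Now expand a $j\times j$ minor of $M$ multilinearly in its columns. After sorting rows and columns by type, each resulting determinant is either zero or, up to sign, a product of determinants from Lemma~\ref{lem:minor}. Hence every $j\times j$ minor is at most $\rho^j$ in absolute value, where $\rho=96K\kappa^2/\beta$. The Cauchy-Binet formula gives
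\[\det(I+\omega^2M^TM)\le\sum_j\binom Rj\binom qj(\omega\rho)^{2j}\le(1+\omega\rho)^{R+q}\le1.21^q\]
for a small constant $\omega=\omega(\alpha,\beta)>0$.

We apply Theorem~\ref{thm:known}(a) to the matrix obtained by stacking $I/1.9$ on $\omega M/1.9$. It shows that at least $(1.9/1.1)^q>1.7^q$ vectors $z\in\{0,\pm1\}^q$ satisfy $\nrm{Mz}_\infty\le1.9/\omega$. The number of vectors in $\{0,\pm1\}^q$ with at most $q/10$ non-zero entries is at most $20^{q/10}(1+2/20)^q<1.5^q$. So one of our vectors has larger support.

For this $z$, each column $\phi$ of $\mathcal G\sum_iz_iX_i$ is bounded by $1.9/\omega$ on $S$ and satisfies $\Lambda\phi=0$ off $S$. By the maximum principle it obeys the same bound everywhere. Passing from $\mathcal G$ to $\Lambda^+$ subtracts the mean, which at most doubles the bound.
\end{proof}

For a matrix $X$ with zero column sums, let $\mathcal N(X)$ be the infimum of the numbers $a$ with two properties. First, $\nrm{\Lambda^+X}_\infty\le a\log n$. Second, for every integer $j\ge1$ there is a decomposition
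\begin{equation}\label{eq:decomp}
X=\Lambda U+Y,\qquad\rms{U}\le a\sqrt j,\qquad\rms{Y}\le ae^{-j}.
\end{equation}
Then $\mathcal N$ is a norm. It is finite because we may take $U=\Lambda^+X$ and $Y=0$.

\begin{lemma}\label{lem:signs}
Any list of moves with at most $\kappa$ moves at each location can be signed so that $\mathcal N(\sum_i\pm X_i)\le C$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:partial} repeatedly to the moves that are still unsigned. Let $Z_r$ be the signed sum produced in round $r$. At most $0.9^r\kappa n$ moves remain after $r$ rounds. So there are at most $C\log n$ rounds, which gives the first property.

We negate $Z_r$, if necessary, so that $\Lambda^+Z_r$ has non-positive Frobenius inner product with $\sum_{r'<r}\Lambda^+Z_{r'}$. Then $U=\sum_{r'\le r}\Lambda^+Z_{r'}$ satisfies $\rms{U}^2\le Cr$ for every $r$. The remainder $Y=\sum_{r'>r}Z_{r'}$ has entries bounded by $4\kappa$ and at most $4\kappa^2\,0.9^rn$ non-zero rows. Thus $\rms{Y}\le C\,0.9^{r/2}$, and taking $r=20j$ gives \eqref{eq:decomp}.
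\end{proof}

\begin{lemma}\label{lem:select}
For each location $j$, let $\mathcal X_j$ be a list of at most $2\kappa$ moves at that location, with entries in $[-1,1]$, whose convex hull contains $0$. Then one can choose $X_j\in\mathcal X_j$ so that $\mathcal N(\sum_jX_j)\le C$.
\end{lemma}
\begin{proof}
For large $r$ we can put convex weights on each list, all multiples of $2^{-r}$, so that the weighted total over all lists has norm at most $1$. Within each list, the members whose weight is an odd multiple of $2^{-r}$ are even in number. We pair them, and the difference of each pair is a move. We sign these moves by Lemma~\ref{lem:signs} and transfer weight $2^{-r}$ within each pair in the direction of its sign.

The weights remain convex and become multiples of $2^{-r+1}$, and the total changes by at most $C2^{-r}$ in norm. We repeat until the weights are integers. The errors form a geometric series.
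\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We first decide how many workers of each type go to each block. Let $\gamma=(\gamma_1,\dots,\gamma_K)^T$, let $n_j=|I_1|+\dots+|I_j|$, and let $u_j=\one_{I_j}/|I_j|$. For $1\le j<J$, consider the integer vectors $N$ with sum $n_j$ that are obtained by rounding each entry of $n_j\gamma$ up or down. Their convex hull contains $n_j\gamma$, and by Carath\'eodory's theorem at most $K$ of them are needed for this. We apply Lemma~\ref{lem:select} to the corresponding moves $(u_j-u_{j+1})(N-n_j\gamma)^T$, with $\mathcal X_J=\{0\}$. This selects vectors $N_j$. Put $N_0=0$ and $N_J=n\gamma$.

The sum $X'$ of the selected moves has $\mathcal N(X')\le C$, and its rows in $I_j$ equal $(N_j-N_{j-1})^T/|I_j|-\gamma^T$. The counts $N_j-N_{j-1}$ sum to $|I_j|$. They are non-negative, because $|I_j|\alpha\ge2$ when $J>1$.

Next we fix an arrangement of each block with these counts. Consider the indicator matrices of its $|I_j|$ cyclic shifts, each minus their average. A second use of Lemma~\ref{lem:select} selects one shift per block, with total $X''$ satisfying $\mathcal N(X'')\le C$. The resulting placement has imbalance $X=X'+X''$, so
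\begin{equation}\label{eq:N}
\mathcal N(X)\le C .
\end{equation}
This gives the bound on the potential. By \eqref{eq:scalar} and \eqref{eq:decomp}, $\varepsilon_m\le C\sqrt j/m+Ce^{-j}$ for every $j\ge1$, and we take $j=\lceil\log(2m)\rceil$.
\end{proof}

\subsubsection{Proof for Harnack networks}
On a path with $m\le n^2$, exchanging two adjacent workers far from the ends changes some entries of $P^mX$ by about $1/m$. Theorem~\ref{thm:harnack} asks for much finer accuracy, so we must rule out arithmetic obstructions. These come from slowly mixing vectors that are close to integer vectors. The next lemma shows that such vectors are nearly constant. Put $\eta=1/(600A)$.

\begin{lemma}\label{lem:rigid}
Suppose that every vertex is within distance $R$ of a set $S$. Let $\phi\in\R^n$ satisfy $A(2R+1)^A\nrm{\Lambda\phi}_\infty\le\eta$, and let $\phi_v$ be within $\eta$ of an integer for every $v\in S$. Then $\nrm{\phi-j\one}_\infty\le0.01$ for some integer $j$.
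\end{lemma}
\begin{proof}
Let $h=(\max\phi)\one-\phi$. By \eqref{eq:harnack}, $h_u\le Ah_v+\eta$ whenever $\dist(u,v)\le2R+1$. Since $h$ vanishes somewhere, $h\le\eta$ at some point of $S$. Hence $\max\phi$ is within $2\eta$ of an integer $j$, and every $v\in S$ has either $h_v\le3\eta$ or $h_v\ge1-3\eta$.

A point of the first kind forces $h\le(3A+1)\eta<1-3\eta$ within distance $2R+1$. Any two points of $S$ are joined by a chain in $S$ with steps of at most that length. So all points of $S$ are of the first kind, and $h\le(3A+1)\eta$ everywhere. Therefore $\nrm{\phi-j\one}_\infty\le(3A+3)\eta\le0.01$.
\end{proof}

Let $\mathcal M$ be the set of powers of two in $[1,n^3]$, and define the seminorm
\[\nrm{x}_*=\max_{m\in\mathcal M}m^{1+s/2}\nrm{P^{2m}x}_\infty .\]
The main step is to split a dense set into two halves that are almost equal in this seminorm. Vectors indexed by a subset of $[n]$ are extended by zero.

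\begin{lemma}\label{lem:halve}
For every $C_1$ there is $C_2$ such that the following holds for all large $n$. Let $T$ have even size and be $r$-dense for an integer $r\le\log^{C_1}n$, and let $\chi\in\{\pm1\}^T$. Then there is $z\in\{\pm1\}^T$ with zero sum such that $\nrm{z}_*\le\log^{C_2}n$ and the set $\{v\in T:z_v=\chi_v\}$ is $(\log^{C_2}n)$-dense.
\end{lemma}
\begin{proof}
Put $N=\lceil\log^2n\rceil$. We deal the elements of $T$, in order, into $N$ classes $S_1,\dots,S_N$. Each class is $Nr$-dense, so every vertex is within distance $R=3Nr$ of it. Put $\delta=\eta/(A(2R+1)^A)$ and
\[\Gamma=I+n\one\one^T+\sum_{m\in\mathcal M}m^{2+s/2}P^{2m}.\]
By \eqref{eq:scalar} and \eqref{eq:dim},
\[(\Lambda^2P^{2m})_{vv}\le m^{-2}\big((P^m)_{vv}-1/n\big)\le Am^{-2-s/2}.\]
Hence $(\Lambda\Gamma\Lambda)_{vv}\le1+A|\mathcal M|$. We can therefore choose $M\ge1$, bounded by a fixed power of $\log n$, such that $\Sigma=\Gamma/M^2$ satisfies
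\begin{equation}\label{eq:small}
(\Lambda\Sigma\Lambda)_{vv}\le(\delta/\log n)^2\quad\text{for all }v.
\end{equation}
Let $\theta$ be a centred Gaussian vector with covariance $\Sigma$. In Steps 1 to 3 we prove that
\begin{equation}\label{eq:nocancel}
\EV\prod_{v\in T}|\cos\pi\theta_v|\le2\,\EV\prod_{v\in T}\cos\pi\theta_v .
\end{equation}
In Step 4 we deduce the lemma from this inequality.

\emph{Step 1: comparing each cell with the central cell.}
For $a\in\Z^T$ define the cell $\mathcal C_a=\{\psi\in\R^n:|\psi_v-a_v|\le1/2\text{ for }v\in T\}$. Define its mass and its energy by
\[\Omega_a=\EV\Big[\one\{\theta\in\mathcal C_a\}\prod_{v\in T}|\cos\pi\theta_v|\Big],\qquad
H(a)=\min_{\psi\in\mathcal C_a}\Big\{\frac12\psi^T\Sigma^{-1}\psi+\frac{\pi^2}2\sum_{v\in T}(\psi_v-a_v)^2\Big\}.\]
We claim that
\begin{equation}\label{eq:cell}
\Omega_a\le e^{-H(a)}\,\Omega_0 .
\end{equation}
Let
\[g(y)=\one\{y\in\mathcal C_0\}\prod_{v\in T}e^{\pi^2y_v^2/2}\cos\pi y_v,\qquad
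q_a(y)=\frac12(y+a)^T\Sigma^{-1}(y+a)+\frac{\pi^2}2\sum_{v\in T}y_v^2.\]
Up to a factor that does not depend on $a$, we have $\Omega_a=\int e^{-q_a(y)}g(y)\,dy$. The function $g$ is bounded and even. It is log-concave because $(\log\cos\pi y)''\le-\pi^2$ on $(-1/2,1/2)$.

Let $y^*$ minimize $q_a$ over the convex set $\mathcal C_0$, so that $q_a(y^*)=H(a)$. The quadratics $q_a$ and $q_0$ have the same Hessian. The first-order optimality condition therefore gives $q_a(y)\ge H(a)+q_0(y-y^*)$ on $\mathcal C_0$. Now \eqref{eq:cell} follows from Theorem~\ref{thm:known}(b).

\emph{Step 2: counting the cells of given energy.}
We show that for $E\ge1$,
\begin{equation}\label{eq:count}
\#\{a:H(a)\le E\}\le n^Ce^{2E/3}.
\end{equation}
For such an $a$, let $\psi^a$ be the minimizer in the definition of $H(a)$, and let $e^a_v=\psi^a_v-a_v$ for $v\in T$. Then $\psi^a$ lies in the ellipsoid $\mathcal E=\{\psi:\psi^T\Sigma^{-1}\psi\le2E\}$, and $\nrm{e^a}^2\le2E/\pi^2$. We give $a$ a label with three parts.

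The first part is an index $i$ with $\sum_{v\in S_i}(e^a_v)^2\le2E/(\pi^2N)$, together with the nearest integer to $e^a_v/\eta$ for each $v\in S_i$. At most $E/(\eta^2N)$ of these integers are non-zero, and each is at most $1/\eta$ in absolute value. For large $n$ this part takes at most $Nn^{2E/(\eta^2N)}\le Ne^{E/100}$ values.

For the second part, fix a maximal subset of $\mathcal E$ that is $\delta/2$-separated in the seminorm $\nrm{\Lambda\,\cdot}_\infty$. We record a point of this subset within $\delta/2$ of $\psi^a$. We bound the size of the subset by the dual Sudakov argument \cite[Sec.~3.3]{LT}. Let $\mathcal B=\{y:\nrm{\Lambda y}_\infty<\delta/4\}$. By \eqref{eq:small} and a union bound, $\Pr(10\theta\in\mathcal B)\ge1/2$ for large $n$. Since $\mathcal B$ is symmetric, every $\psi\in\mathcal E$ satisfies
\[\Pr(10\theta\in\psi+\mathcal B)\ge e^{-\psi^T\Sigma^{-1}\psi/200}\Pr(10\theta\in\mathcal B)\ge\tfrac12e^{-E/100}.\]
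The translates of $\mathcal B$ by the separated points are disjoint. So this part takes at most $2e^{E/100}$ values.

The third part is $\lfloor2\psi^a_1\rfloor$. Since $|\psi^a_1|\le\sqrt{2E\Sigma_{11}}$ and $\Sigma_{11}\le n^C$, it takes at most $n^C\sqrt E$ values.

Suppose that $a$ and $a'$ have the same label. By the first two parts, Lemma~\ref{lem:rigid} applies to $\psi^a-\psi^{a'}$ with $S=S_i$. By the third part, the integer in that lemma is zero. So $\nrm{\psi^a-\psi^{a'}}_\infty\le0.01$, and $|a'_v-\psi^a_v|\le0.51$ for all $v\in T$. This forces $a'_v=a_v$ unless $|e^a_v|\ge0.49$, in which case there are two choices for $a'_v$. The number of such $v$ is at most $2E/(0.49\pi)^2<0.85E$. Each label is therefore shared by at most $2^{0.85E}\le e^{0.59E}$ cells. Multiplying by the number of labels proves \eqref{eq:count}.

\emph{Step 3: summing over the cells.}
Suppose that $H(a)\le\eta^2N$. Then $|e^a_v|\le\eta$ on one of the classes. By \eqref{eq:small} and the Cauchy-Schwarz inequality,
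\[\nrm{\Lambda\psi^a}_\infty\le\delta\eta\sqrt{2N}/\log n\le\delta.\]
Lemma~\ref{lem:rigid} then shows that $a$ is constant on $T$. Thus every non-constant $a$ has $H(a)>\eta^2N$. Since $N\ge\log^2n$, the bounds \eqref{eq:cell} and \eqref{eq:count} give
\[\sum_{a\text{ non-constant}}\Omega_a\le\Omega_0\sum_{E\ge\lfloor\eta^2N\rfloor}n^Ce^{2(E+1)/3}e^{-E}\le\frac{\Omega_0}4\]
for large $n$. On $\mathcal C_a$ the product of the cosines has sign $(-1)^{\sum_va_v}$. This sign is positive for constant $a$, because $|T|$ is even. Hence
\[\EV\prod_{v\in T}\cos\pi\theta_v\ge\sum_a\Omega_a-\frac{\Omega_0}2\ge\frac12\sum_a\Omega_a,\]
which is \eqref{eq:nocancel}.

\emph{Step 4: choosing the signs.}
Let $\varphi(x)=\exp(-\pi^2x^T\Sigma x/2)=\EV e^{\mathrm i\pi\ip\theta x}$. We draw $z\in\{\pm1\}^T$ with probability proportional to $\varphi(z)$. For every $x\in\R^n$, \eqref{eq:nocancel} gives
\[\sum_z\varphi(z-x)=2^{|T|}\,\EV\Big[e^{-\mathrm i\pi\ip\theta x}\prod_{v\in T}\cos\pi\theta_v\Big]\le2\sum_z\varphi(z).\]
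Taking $x=\Sigma^{-1}y/\pi^2$ and expanding the square, we obtain
\[\EV e^{\ip yz}\le2\exp\Big(\frac{M^2}{2\pi^2}\,y^T\Gamma^{-1}y\Big)\quad\text{for all }y\in\R^n.\]
By the Chernoff bound, each fixed $y$ satisfies
\begin{equation}\label{eq:test}
|\ip yz|\le M\sqrt{y^T\Gamma^{-1}y\,\log n}
\end{equation}
except with probability at most $4n^{-4}$. We choose $z$ so that \eqref{eq:test} holds for the following $O(n\log n)$ vectors. In each case Property~4 bounds $y^T\Gamma^{-1}y$.
\begin{itemize}
\item For $y=\one$ we have $y^T\Gamma^{-1}y\le1/n$. The integer $\ip\one z$ is then less than $1$ in absolute value, so it is zero.
\item For $y=P^{2m}(\delta_v-\one/n)$ with $m\in\mathcal M$ and $v\in[n]$, we have
\[y^T\Gamma^{-1}y\le m^{-2-s/2}\nrm{P^m(\delta_v-\one/n)}^2\le Am^{-2-s}.\]
Hence $\nrm z_*\le M\sqrt{A\log n}$.
\item For $y$ equal to $\chi$ on a run of $r'=\lceil2M^2\log n\rceil$ consecutive elements of $T$, and zero elsewhere, we have $y^T\Gamma^{-1}y\le r'$. Then $|\ip yz|<r'$, so $z$ agrees with $\chi$ somewhere in the run. Hence the set of agreement is $rr'$-dense.\qedhere
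\end{itemize}
\end{proof}

We now pass from halves to arbitrary fractions.

\begin{lemma}\label{lem:fraction}
For every $C_1$ there is $C_3$ such that the following holds for all large $n$. Let $V$ be $r$-dense for an integer $r\le\log^{C_1}n$, and let $\rho\in[\alpha,1-\alpha]$ with $\rho|V|$ an integer. Then there is $S\subseteq V$ of size $\rho|V|$ such that $\nrm{\one_S-\rho\one_V}_*\le\log^{C_3}n$ and $V\setminus S$ is $(\log^{C_3}n)$-dense.
\end{lemma}
\begin{proof}
Let $j_0=\lceil\log_2(5/\alpha)\rceil$, and take $j_1\ge j_0$ with $2^{-j_1}n^{3+3s/2}\le1$. We round the entries of $\rho\one_V$ to adjacent multiples of $2^{-j_1}$ while preserving their sum, and call the result $p$. Then $\nrm{p-\rho\one_V}_*\le1$.

We process the levels $j=j_1,\dots,1$. At the start of level $j$ the vector $2^jp$ is integral and has even sum. Let $T\subseteq V$ be the set on which it is odd, so that $|T|$ is even.

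If $j\ge j_0$, we first make $T$ dense. Cut $V$ into consecutive triples, leaving at most two elements at the end. In each triple choose a pair that differs from the intersection of the triple with $T$, and let $T'$ be the union of these pairs. Both $T'$ and the symmetric difference $T\triangle T'$ meet every triple, so both are $5r$-dense. We sign $T'$ by Lemma~\ref{lem:halve} and add $2^{-j}z$ to $p$. This replaces $T$ with $T\triangle T'$.

At every level we then sign $T$ by Lemma~\ref{lem:halve} and add $2^{-j}z$ to $p$, which makes $2^{j-1}p$ integral. For $j\ge2$ we take $\chi_v$ to be the sign that makes $2^{j-1}p_v$ odd. The odd set at the next level is then dense with a polylogarithmic parameter, so Lemma~\ref{lem:halve} remains applicable below level $j_0$. The exponent of $\log n$ is the same at all levels $j\ge j_0$, and it increases at most $j_0$ times afterwards. For $j=1$ we take $\chi_v=-1$.

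Up to the end of level $j_0$, each entry of $p$ has moved by at most $5\cdot2^{-j_0}\le\alpha$, so it lies in $[0,1]$. Each later step moves an odd multiple of $2^{-j}$ to an adjacent even multiple, so the entries stay in $[0,1]$. Thus the final $p$ is the indicator of a set $S\subseteq V$ of the required size. The choice of $\chi$ at the last level makes $V\setminus S$ dense. The bound on the seminorm follows by summing over the levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harnack}]
By Property~3, every placement satisfies $\nrm{P^mX}_\infty\le\sqrt n\,e^{-\beta m/n^2}$. This proves the stated bound when $n$ is bounded. It also proves it when $m>n^3$, since the right side is then at most $m^{1/6}e^{-\beta m^{1/3}}$.

For large $n$, put $V_1=[n]$. For $c=1,\dots,K-1$ we apply Lemma~\ref{lem:fraction} to $V_c$ with $\rho_c=\gamma_cn/|V_c|\in[\alpha,1-\alpha]$. We give type $c$ to the resulting set $S_c$ and put $V_{c+1}=V_c\setminus S_c$. The set $V_K$ receives type $K$. The columns $x_c$ of the imbalance satisfy
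\[x_c=(\one_{S_c}-\rho_c\one_{V_c})-\rho_c\sum_{c'<c}x_{c'}\quad(c<K),\qquad x_K=-\sum_{c<K}x_c.\]
Since $K\le1/\alpha$, every column has $\nrm{x_c}_*\le\log^Cn$. The quantity $\nrm{P^mx_c}_\infty$ is non-increasing in $m$ and is at most $1$, so the stated bound follows for all $m\le n^3$.

It remains to check \eqref{eq:dim} and \eqref{eq:harnack} for tori and grids. We lift a torus to $\Z^s$ periodically. We lift a grid by repeated reflection in half-integer hyperplanes. An edge that crosses a mirror joins two copies of one vertex, and we give it weight $\beta'=\min\{\beta,1/(8s)\}$, taken from the diagonal. In both cases the lifted walk projects to $P$ and satisfies Theorem~\ref{thm:known}(c).

Summing the Gaussian bound over the copies of $v$ gives \eqref{eq:dim} for $m\le\ell^2$. Comparison with the unweighted graph shows that the spectral gap is at least $1/(C\ell^2)$. For $m>\ell^2$ we therefore have $(P^m)_{vv}-1/n\le C\ell^{-s}e^{-(m-\ell^2)/(C\ell^2)}$, which again gives \eqref{eq:dim}.

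For \eqref{eq:harnack}, lift $h$ and choose copies of $u$ and $v$ at distance $r=\dist(u,v)\ge1$. Let $h'\ge0$ be harmonic on the ball of radius $2r$ about $v$ and equal to $h$ outside it. By the Gaussian bound, a walk started anywhere is outside this ball after $Cr^2$ steps with probability at least $1/2$. Its expected exit time is thus $O(r^2)$, and $\nrm{h-h'}_\infty\le Cr^2\nrm{\Lambda h}_\infty$. Since $h'_u\le Ch'_v$, we obtain \eqref{eq:harnack}.
\end{proof}

\subsubsection{Comparison of SGD rates}
We now return to the iteration \eqref{eq:sgd}. Put $W^*=\one(w^*)^T$ and $\zeta^2=\sum_c\nrm{\nabla F_c(w^*)}^2$.

\begin{theorem}\label{thm:sgd}
Let each $F_c$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $0<t\le1/L$. For every placement,
\[\sqrt{\EV\rms{W^k-W^*}^2}\le(1-t\mu)^{k/2}\nrm{w^0-w^*}+\bar\sigma\sqrt{\frac t{\mu n}}+\frac{Lt}\mu\big(\bar\sigma\sqrt\vartheta+\zeta\Phi\big),\]
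where
\[\vartheta=\sum_{j\ge1}(1-t\mu)^{2j-2}\,\frac{\tr P^{2jm}-1}n,\qquad
\Phi=\sup_k\Big\lVert\sum_{j=1}^k(1-t\mu)^{j-1}P^{jm}X\Big\rVert_{\mathrm{rms}}.\]
The placement constructed for Theorem~\ref{thm:all} has $\Phi\le Cm^{-1}\sqrt{\log(2m/(t\mu))}$. On a Harnack network, the placement of Theorem~\ref{thm:harnack} has $\Phi\le(C\log n)^Cm^{-1-s/2}$. The constants have the same dependence as in those theorems.
\end{theorem}
\begin{proof}
Let $\mathcal T(W)$ apply an exact local gradient step to each row of $W$. This map is $(1-t\mu)$-Lipschitz. We write \eqref{eq:sgd} as $W^{k+1}=P^m(\mathcal T(W^k)-t\Xi^k)$. Given the past, the rows of $\Xi^k$ are independent and centred, with variance at most $\bar\sigma^2$.

Let $G_*$ have rows $\nabla F_c(w^*)^T$. Since $\nabla F(w^*)=0$, the local gradients at $W^*$ are the rows of $XG_*$. Put $\Pi=\one\one^T/n$ and $Z^0=0$, and define
\[Z^{k+1}=P^m\big((1-t\mu)Z^k-tXG_*\big)-t(P^m-\Pi)\Xi^k.\]
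Unrolling this recursion and using the orthogonality of martingale differences gives
\[\EV\rms{Z^k}^2\le t^2(\bar\sigma^2\vartheta+\zeta^2\Phi^2).\]
Each map $w\mapsto\nabla F_c(w)-\mu w$ is $(L-\mu)$-Lipschitz, so
\[\rms{\mathcal T(W^*+Z^k)-W^*-(1-t\mu)Z^k+tXG_*}\le t(L-\mu)\rms{Z^k}.\]
Let $R^k=W^k-W^*-Z^k$. Then $R^{k+1}+t\Pi\Xi^k$ is determined by the past, and its norm is at most $(1-t\mu)\rms{R^k}+t(L-\mu)\rms{Z^k}$. By convexity of the square,
\[\EV\rms{R^{k+1}}^2\le(1-t\mu)\EV\rms{R^k}^2+t\mu(L/\mu-1)^2\,\EV\rms{Z^k}^2+t^2\bar\sigma^2/n.\]
We iterate this inequality, take square roots and add back $Z^k$ to obtain the first claim.

For the first placement, \eqref{eq:scalar}, \eqref{eq:decomp} and \eqref{eq:N} give $\Phi\le C\sqrt j/m+Ce^{-j}/(t\mu)$ for every $j\ge1$. We take $j=\lceil\log(2m/(t\mu))\rceil$. For the second placement we use $\Phi\le\sum_{j\ge1}\varepsilon_{jm}$ and the convergence of $\sum_jj^{-1-s/2}$.
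\end{proof}

Only $\Phi$ depends on the placement, and the stragglers enter only through $\bar\sigma$. For an arbitrary placement, \eqref{eq:scalar} gives $\Phi\le1/(m\lambda)$, where $\lambda$ is the spectral gap. On a ring this is of order $n^2/m$. Theorem~\ref{thm:sgd} replaces $1/\lambda$ with the square root of a logarithm that does not involve $n$.

Shuffling the workers is not enough to obtain these rates. By symmetry, a uniformly random placement has
\[\EV[\varepsilon_m^2]=\Big(1-\sum_c\gamma_c^2\Big)\frac{\tr P^{2m}-1}{n-1}.\]
On a grid or torus of side $\ell$, the square root of this quantity is of order $m^{-s/4}$ for $m\le\ell^2$.

\section{Optimality of the exponents}\label{sec:lower}
We next ask whether other placements could do better. It helps to begin with the three-worker chain of \cite{AD}, with both edge weights equal to $\beta$. Its non-constant eigenvectors are $(1,0,-1)$ and $(1,-2,1)$. Placing the atypical worker in the middle makes the imbalance orthogonal to the first of these, and $\varepsilon_m$ decays as $(1-3\beta)^m$. Placing it at an end gives the slower decay $(1-\beta)^m$.

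A good placement is thus one that is nearly orthogonal to the slow eigenvectors. A very rare type can make this impossible. One atypical worker on a uniformly weighted ring gives $\varepsilon_m^2=2(\tr P^{2m}-1)/n^2$, so $\varepsilon_m$ is of order $m^{-1/2}$ at $m=n^2$. This is why our constants must depend on $\alpha$. In the two cases below the types can all be common, and the obstruction is parity.

\subsection{Trees}
Let $D\ge4$ be even. Take two complete $D$-ary trees of height $h$ and join their roots by an edge. Give every edge the weight $\beta=1/(2D+2)$, and let there be two types in equal numbers.

\begin{theorem}\label{thm:tree}
On this network every placement has $\nrm{\Lambda^+X}_\infty\ge h/(2\beta)$. Moreover, for fixed $D$ and all large $h$, there is $m=m(h)$, tending to infinity with $h$, such that every placement has
\[\varepsilon_m\ge m^{-1-2/(D-2)}.\]
\end{theorem}
\begin{proof}
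Let $x\in\{\pm1/2\}^n$ be the first column of $X$. Let $\mathcal L=\Lambda/\beta$ be the unweighted Laplacian, and put $\phi=\mathcal L^+x$. Write $v^-$ for the parent of $v$, treating the roots as each other's parents. Let $T_v$ be the subtree below $v$, including $v$. Summing $\mathcal L\phi=x$ over $T_v$ gives
\[f_v:=\phi_v-\phi_{v^-}=\sum_{u\in T_v}x_u\in\tfrac12+\Z,\]
because $|T_v|$ is odd.

If an internal vertex has $f_v\ge1/2$, the values of $f$ at its children sum to $f_v-x_v\ge0$. So some child also has $f\ge1/2$. One root has $f\ge1/2$ and the other has $f\le-1/2$. We obtain a descending path $v_0,\dots,v_h$ with $f\ge1/2$ in one tree and, symmetrically, a descending path $v'_0,\dots,v'_h$ with $f\le-1/2$ in the other. Hence
\[\phi_{v_g}-\phi_{v'_g}\ge g+\tfrac12\qquad(0\le g\le h).\]
The case $g=h$ proves the first claim.

For the second claim take $g=\lceil h/(D-1)\rceil+1$ and $m=|T_{v_g}|$. This $m$ does not depend on the placement, and $n=O(m^{(D-1)/(D-2)})$. Let $a_i$ be the average of $\phi$ over the vertices $i$ levels below $v_g$. Their values of $f$ sum to $f_{v_g}$ minus the sum of $x$ over the preceding levels of $T_{v_g}$. Therefore
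\[a_i-a_{i-1}\ge D^{-i}\Big(f_{v_g}-\frac{D^i-1}{2(D-1)}\Big)\ge-\frac1{2(D-1)}.\]
The symmetric bound holds below $v'_g$. With $\nu=(\one_{T_{v_g}}-\one_{T_{v'_g}})/m$ and $y=\mathcal L^+\nu$, we get
\begin{equation}\label{eq:gap}
\ip yx=\ip\nu\phi\ge g-\frac h{D-1}\ge1 .
\end{equation}

We now show that $y$ mixes slowly. Let $\mathcal R$ be the space of vectors that are constant on each level of each of the $N=2D^g$ subtrees rooted at depth $g$. It is invariant under $\mathcal L$ and contains $y$. The indicators of these subtrees span an $N$-dimensional subspace on which the Rayleigh quotient of $\mathcal L$ equals $1/m$.

The vectors $\psi\in\mathcal R$ that vanish on the leaves form a subspace of codimension $N$. For such a vector, we sum $\psi_v^2\le2(\psi_v-\psi_u)^2+2\psi_u^2$ over all internal vertices $v$ and their $D$ children $u$. This gives $D\nrm\psi^2\le2\psi^T\mathcal L\psi+2\nrm\psi^2$, so the Rayleigh quotient is at least $1$. By the min-max principle, every eigenvalue of $\mathcal L$ on $\mathcal R$ is either at most $1/m$ or at least $1$.

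Split $y=y_{\mathrm{slow}}+y_{\mathrm{fast}}$ accordingly. We have $\nrm{y_{\mathrm{fast}}}\le\nrm{\mathcal L^2y}=\nrm{\mathcal L\nu}=2/m$. So $|\ip{y_{\mathrm{fast}}}x|\le\sqrt n/m\le1/2$ for large $h$. Property~3 gives $\nrm{y_{\mathrm{slow}}}\le n(2h+1)\sqrt{2/m}$. On the slow eigenspaces, the eigenvalues of $P^m$ are at least $(1-\beta/m)^m\ge1/2$. Hence \eqref{eq:gap} yields
\[\tfrac12\le\ip{y_{\mathrm{slow}}}x\le2n(2h+1)\sqrt{2/m}\;\nrm{P^mx}.\]
Thus $\varepsilon_m=\Omega(m^{1/2}n^{-3/2}/h)=\Omega(m^{-1-3/(2D-4)}/\log m)$, which exceeds the stated bound for large $h$.
\end{proof}

Since $h$ is proportional to $\log n$, the bound on the potential in Theorem~\ref{thm:all} has the optimal order. Letting $D$ grow shows that no exponent larger than $1$ is valid for all degree bounds.

\subsection{Grids}
On a grid, a mild variation of the weights is enough to create a parity obstruction.

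\begin{theorem}\label{thm:grid}
Let $s\ge1$ be an integer, and let $\ell\ge6$ with $\ell\equiv2\pmod4$. The grid on $[\ell]^s$ has a consensus matrix with edge weights in $[\frac1{6s},\frac1{4s}]$ and the following property. If some type has an odd number of workers, then every placement satisfies
\[\varepsilon_m\ge\tfrac14m^{-1-s/2}\quad\text{at }m=\ell^2.\]
\end{theorem}
\begin{proof}
Put $d_i=\min\{i,\ell-i\}$, $\psi_1=-\ell^2/8$ and $\psi_{i+1}=\psi_i+d_i$. Every $\psi_i$ lies in $\frac12+\Z$. Since $\sum_id_i=\ell^2/4$, we have $\psi_{\ell+1-i}=-\psi_i$. Summation gives
\[-\sum_{j\le i}\psi_j=d_i\Big(\frac{\ell^2}8-\frac{d_i^2-1}6\Big)\qquad(0\le i\le\ell).\]
Let $\lambda=2/(s\ell^2)$. To each edge along which the first coordinate changes from $i$ to $i+1$, we give the weight
\[p_i=\lambda\Big(\frac{\ell^2}8-\frac{d_i^2-1}6\Big)\in\Big[\frac1{6s},\frac1{4s}\Big].\]
All other edges get weight $1/(4s)$.

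View $\psi$ as a function of the first coordinate. Then $(\Lambda\psi)_i=p_{i-1}d_{i-1}-p_id_i=\lambda\psi_i$, so $\psi$ is an eigenvector. It has zero sum and $\nrm\psi\le\sqrt n\,\ell^2/8$. Let $x$ be the column of $X$ for a type with an odd number of workers. Then $\ip\psi x$ is the sum of an odd number of elements of $\frac12+\Z$, so $|\ip\psi x|\ge1/2$. It follows that
\[\varepsilon_m\ge\frac{(1-\lambda)^m|\ip\psi x|}{\sqrt n\,\nrm\psi}\ge\frac{4(1-\lambda)^m}{n\ell^2}.\]
At $m=\ell^2$ we have $n=m^{s/2}$ and $(1-\lambda)^m\ge1/16$, which proves the claim.
\end{proof}

In these examples $\log n$ is proportional to $\log m$. The exponent $1+s/2$ in Theorem~\ref{thm:harnack} is therefore optimal in every integer dimension.

\section{Conclusions and future work}
We studied how much the placement of non-identical workers can speed up consensus on a fixed network, assuming that the edge weights and the type fractions are bounded below. The best exponent valid for all such networks and all degree bounds is $1$. The best exponent valid for all weighted $s$-dimensional grids is $1+s/2$, up to logarithmic factors. For smooth strongly convex costs, the corresponding placements remove the spectral gap from the heterogeneity term of decentralized SGD. We see two directions for further work.

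The first is computational. Lemmas~\ref{lem:partial} and~\ref{lem:halve} prove existence only, and their constants are large. An efficient or decentralized construction of the placements would be valuable.

The second concerns finer classes of networks. For maximum degree $D+1$, with $D\ge4$ even, our results put the best exponent between $1$ and $1+2/(D-2)$ but do not determine it. We also do not know whether the factor $\sqrt{\log m}$ in Theorem~\ref{thm:all} is needed, or whether polynomial volume growth can replace \eqref{eq:harnack} in Theorem~\ref{thm:harnack}.

\end{document}
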